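\documentclass[preprint,amsmath,amssymb]{revtex4}

\def\R{{\bf R}}
\def\W{{\bf W}}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\n{{\bf n}}
\def\vr{{\bf r}}
\def\eps{\varepsilon}

\begin{document}

\title{Maximum distribution of noncolliding Bessel bridges
by reflection of a single Brownian path}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Consider $N$ three-dimensional Bessel bridges which leave the origin
at time $0$, return to it at time $1$, and do not collide in between.
Kobayashi, Izumi and Katori expressed the distribution function of
the maximum of the outermost path as an $N \times N$ determinant
of series of Hermite polynomials.
We give a short proof of their formula for every $N \geq 1$ and every
height $h>0$, starting from the transition densities which define
the process.
Andr\'eief's identity reduces the problem to one Brownian motion in
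$[-h,h]$, and the reflection principle identifies each entry of
the determinant as a derivative of the periodized Gaussian.
The proof needs no Fourier or Schur function expansion,
no transformation formula for theta functions,
no limit of coalescing end points, and no Fredholm determinant.
\end{abstract}

\maketitle

\section{Introduction}

Extreme values of conditioned Brownian motions (BMs) often have
distributions given by theta series.
A classical example is the 3-dimensional Bessel bridge
$r(t), 0 \leq t \leq 1$, a BM tied to the origin at both ends
and kept positive in between.
Its maximum $H^{(1)}_1$ satisfies \cite{Chu76,Ken76}
\begin{equation}
\P(H^{(1)}_1<h)=\sum_{n=-\infty}^{\infty}(1-4n^2h^2)e^{-2n^2h^2},
\quad h>0.
\label{eqn:N1}
\end{equation}
Up to a constant factor, this is the second derivative at the origin
of a Gaussian made periodic with period $2h$.
The periodicity has a simple cause, namely reflection of the
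Brownian path at the walls.
The purpose of this paper is to show that reflection of
one path also suffices for a system of many paths.

The system is that of $N$ Bessel bridges conditioned not to collide,
$0<r^{(N)}_1(t)<\cdots<r^{(N)}_N(t)$, $0<t<1$.
It arises as a scaling limit of Fisher's vicious walkers \cite{Fis84}
in the configuration called watermelons with a wall.
Let $H^{(N)}_N=\max_{0<t<1} r^{(N)}_N(t)$.
After work on the case $N=2$ \cite{Ful07,KIK08a},
Kobayashi, Izumi and Katori obtained the following formula for all
$N \geq 1$ and $h>0$ (Theorem 4 in \cite{KIK08b}),
\begin{equation}
\P(H^{(N)}_N<h)
=\frac{(-1)^N}{2^{N^2}\prod_{j=1}^N(2j-1)!}
\det_{1 \leq j,k \leq N}
\left[\sum_{n=-\infty}^{\infty}
H_{2(j+k-1)}(\sqrt{2}nh)e^{-2n^2h^2}\right],
\label{eqn:main}
\end{equation}
where the Hermite polynomials are given by
\begin{equation}
H_m(x)=(-1)^m e^{x^2}\frac{d^m}{dx^m}e^{-x^2}.
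\label{eqn:Hermite}
\end{equation}
This distribution has since been related to two-dimensional
Yang-Mills theory \cite{FMS11} and, for $N \to \infty$,
to the Tracy-Widom distribution \cite{FMS11,Lie12}.

The derivation in \cite{KIK08b} has four stages.
The probability is identified with the limit of a ratio of two
Karlin-McGregor determinants \cite{KM59}, both of which vanish as the
$2N$ end points tend to the origin.
The limit is evaluated by expansions in sine series and Schur functions.
The resulting $N$-fold sum, which Schehr {\it et al.} \cite{SMCRF08}
had found by path integrals, is rewritten as a determinant.
Finally the entries are transformed by the functional equation
of Jacobi's theta function.
Izumi and Katori \cite{IK11} follow the same general route,
and the theta transformation is still the way to formulas of the
type (\ref{eqn:main}) in the recent paper of O'Connell \cite{OCo26}.
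Feierl \cite{Fei12} obtained the distribution by an asymptotic
analysis of the lattice model.

Another route was taken by Nguyen and Remenik \cite{NR17}, who
expressed the same probability as a Fredholm determinant built from
the odd Hermite functions.
They start from the extended correlation kernel of Tracy and Widom
\cite{TW07}, convert it to a path-integral kernel by a theorem
of Borodin, Corwin and Remenik \cite{BCR15}, and pass to limits of
operators associated with a harmonic oscillator and a curved barrier.

The proof given here consists of two short lemmas.
The first writes the probability of staying below $h$ during
$[\eps,1-\eps]$ as an $N \times N$ determinant of expectations for
one BM.
The second shows that each entry is a convolution of Gaussian
derivatives with the periodized Gaussian, up to an error which
vanishes with $\eps$.
Equation (\ref{eqn:main}), including its constant,
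is then read off from (\ref{eqn:Hermite}).

The individual devices are known.
Repeated use of Andr\'eief's identity is the first step in the
construction of extended kernels (Sec.2.1 of \cite{TW07}).
Refining a mesh in a truncated time interval and then removing the
truncation is the scheme of \cite{CQR13,BCR15}.
It is applied to the present model in \cite{NR17}, the closest
earlier work, where odd symmetry is also used to remove
the wall at the origin.
What we add is the observation that, if the odd derivatives of the heat
kernel are taken as the one-particle functions, the scheme can be
carried out entry by entry in the first $N \times N$ determinant
that appears.
Then no correlation kernel has to be computed, and
limits of operators are replaced by limits of ordinary integrals.

In Sec.II we recall the definition of the process and the two
classical facts that we use.
The proof is given in Secs.III.A and III.B.
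Section III.C, which is not needed for the proof, recovers the
other expressions found in \cite{KIK08b}.
Section IV contains concluding remarks.

\section{Model and Tools}
\subsection{Transition probability densities}

For $t>0$ and $x,y \in \R$ put
$$
g_t(x)=\frac{1}{\sqrt{2\pi t}}e^{-x^2/(2t)},
\qquad
p_{\rm abs}(t,y|x)=g_t(y-x)-g_t(y+x).
$$
For $\x$ in the chamber
$\W_N^{\rm C}=\{\x \in \R^N: 0<x_1<\cdots<x_N\}$ put
$$
\Delta_N(\x)=\det_{1 \leq j,k \leq N}\Big[x_k^{2j-1}\Big]
=\prod_{\ell=1}^N x_{\ell}\prod_{1 \leq j<k \leq N}(x_k^2-x_j^2),
$$
and define
$$
u(t,\x)=t^{-N(2N+1)/2}\Delta_N(\x)e^{-|\x|^2/(2t)},
\qquad
a_N=\frac{(2\pi)^{N/2}}{\prod_{j=1}^N(2j-1)!}.
$$
The {\it $N$-noncolliding Bessel bridges}
$\vr^{(N)}(t)=(r^{(N)}_1(t),\dots,r^{(N)}_N(t))$, $0 \leq t \leq 1$,
form the Markov process with continuous paths,
$\vr^{(N)}(0)=\vr^{(N)}(1)={\bf 0}$, and transition densities
\begin{eqnarray}
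p^{(N)}(0,{\bf 0};t,\x)&=&\pi^{-N}a_N\,u(t,\x)\,u(1-t,\x),
\label{eqn:entrance}\\
p^{(N)}(s,\x;t,\y)&=&\frac{u(1-t,\y)}{u(1-s,\x)}
\det_{1 \leq j,k \leq N}\Big[p_{\rm abs}(t-s,y_j|x_k)\Big]
\label{eqn:transition}
\end{eqnarray}
for $0<s<t<1$ and $\x,\y \in \W_N^{\rm C}$.
This is the definition given in Sec.II.A of \cite{KIK08b},
with the factors collected into $u$.
We use no other information on the process.
From now on all determinants are taken over $1 \leq j,k \leq N$.

\subsection{Two classical facts}

The first is Andr\'eief's identity \cite{And86}.
If $\mu$ is a $\sigma$-finite measure on $\R$ and all products
$\phi_j\psi_k$ are $\mu$-integrable, then
\begin{equation}
\int_{x_1<\cdots<x_N}\det[\phi_j(x_k)]\det[\psi_j(x_k)]
\prod_{k=1}^N \mu(dx_k)
=\det\left[\int \phi_j\psi_k\,d\mu\right].
\label{eqn:Andreief}
\end{equation}
(By symmetry the left side is $1/N!$ times the integral over $\R^N$,
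and expanding the two determinants gives the right side.)

The second is the strong Markov property of the one-dimensional
standard BM $B(t)$ (Sec.2.6 of \cite{KS91}).
If $\sigma$ is an almost surely finite stopping time of the
right-continuous filtration of $B$, then $B(\sigma+t)-B(\sigma)$,
$t \geq 0$, is a BM from $0$ independent of the past up to $\sigma$.
We write $\E_x[X;\Lambda]$ for the expectation of $X$ on the event
$\Lambda$ when $B(0)=x$.

\section{Exact Results for the Outermost Path}
\subsection{Reduction to a single Brownian path}

Fix $N \geq 1$ and $h>0$. For $0<\eps<1/2$ let $T=1-2\eps$,
and introduce the odd functions
$$
f_j(x)=\frac{d^{2j-1}}{dx^{2j-1}}g_{\eps}(x),
\quad 1 \leq j \leq N.
$$
The ratio $f_j/g_{\eps}$ is an odd polynomial with leading term
$-(x/\eps)^{2j-1}$.
Row operations remove the lower terms, and since
$\sum_{j=1}^N(2j-1)=N^2$,
\begin{equation}
\det[f_j(x_k)]=(-1)^N(2\pi)^{-N/2}u(\eps,\x).
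\label{eqn:udet}
\end{equation}
This leads to the following representation.

\vskip 0.3cm
\noindent{\bf Lemma 1.} \,
For $0<\eps<1/2$,
\begin{equation}
\P\Big(\max_{\eps \leq t \leq 1-\eps}r^{(N)}_N(t) \leq h\Big)
=a_N\det[A_{jk}(\eps)],
\label{eqn:lemma1}
\end{equation}
where
$$
A_{jk}(\eps)=\int_{-h}^h f_j(x)\,
\E_x\Big[f_k(B(T));\max_{0 \leq t \leq T}|B(t)| \leq h\Big]dx.
$$

\noindent{\it Proof.} \quad
Let $\delta=T/M$ and $t_m=\eps+m\delta$, $0 \leq m \leq M$.
In the product of (\ref{eqn:entrance}) and (\ref{eqn:transition})
along these times the factors $u$ cancel, except for
$u(\eps,\x^{(0)})$ and $u(\eps,\x^{(M)})$.
By (\ref{eqn:udet}), the joint density of
$\vr^{(N)}(t_0),\dots,\vr^{(N)}(t_M)$ is therefore
\begin{equation}
2^Na_N\det\Big[f_j(x^{(0)}_k)\Big]
\left\{\prod_{m=1}^M
\det\Big[p_{\rm abs}(\delta,x^{(m)}_j|x^{(m-1)}_k)\Big]\right\}
\det\Big[f_j(x^{(M)}_k)\Big].
\label{eqn:joint}
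\end{equation}
For a bounded odd function $f$, the function
$$
Qf(x) \equiv \int_0^h p_{\rm abs}(\delta,y|x)f(y)dy
=\int_{-h}^h g_{\delta}(y-x)f(y)dy
$$
is again bounded and odd.
Integrate (\ref{eqn:joint}) in $\x^{(M)},\dots,\x^{(0)}$ in this order,
each over $0<x_1<\cdots<x_N \leq h$, applying (\ref{eqn:Andreief})
each time. We get
\begin{eqnarray}
\P\Big(r^{(N)}_N(t_m) \leq h,\ 0 \leq m \leq M\Big)
&=&2^Na_N\det\left[\int_0^h f_j(x)\,Q^Mf_k(x)dx\right]
\nonumber\\
&=&a_N\det\left[\int_{-h}^h f_j(x)\,Q^Mf_k(x)dx\right],
\nonumber
\end{eqnarray}
because the integrands are even. By the second form of $Q$,
$$
Q^Mf_k(x)=\E_x\Big[f_k(B(T));\ |B(m\delta)| \leq h,\ 1 \leq m \leq M\Big].
$$
Let $M \to \infty$ through the powers of 2.
By continuity of paths, the events in the last two displays decrease
to those in the statement.
Since the $f_j$ are bounded, dominated convergence gives
(\ref{eqn:lemma1}). \hfill $\Box$

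\subsection{Reflection and the distribution function of $H^{(N)}_N$}

Consider the periodized Gaussian
$$
\theta_t(x)=\sum_{n=-\infty}^{\infty}g_t(x+2nh),
$$
and write $\theta_t^{(m)}$ for its $m$-th derivative in $x$.
The series and its termwise derivatives converge locally uniformly in
$t>0$ and $x \in \R$.
The function $\theta_t$ is even and $2h$-periodic, and
$g_s*\theta_t=\theta_{s+t}$, where $*$ denotes convolution on $\R$.

\vskip 0.3cm
\noindent{\bf Lemma 2.} \,
For $1 \leq j,k \leq N$,
$$
\lim_{\eps \to 0}A_{jk}(\eps)=-\theta_1^{(2j+2k-2)}(0).
$$

\noindent{\it Proof.} \quad
Let $\widetilde{f}_k$ be the $2h$-periodic function which equals $f_k$
on $(-h,h)$ and vanishes at $\pm h$.
Being odd and $2h$-periodic, it is odd about each of the points $\pm h$.
Put $\sigma=\inf\{t \geq 0:|B(t)|>h\}$ and let $|x| \leq h$.
After time $\sigma$ the BM is distributed symmetrically about
$B(\sigma)=\pm h$, by the strong Markov property, and so
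$\E_x[\widetilde{f}_k(B(T));\sigma<T]=0$.
The complement of $\{\sigma<T\}$ is the event in the definition of
$A_{jk}(\eps)$. Hence
$$
\E_x\Big[f_k(B(T));\max_{0 \leq t \leq T}|B(t)| \leq h\Big]
=\E_x\Big[\widetilde{f}_k(B(T))\Big]
=\int_{-h}^h\theta_T(y-x)f_k(y)dy.
$$
Inserting this and changing $x$ to $-x$, we have
\begin{equation}
A_{jk}(\eps)=-\int_{-h}^h\int_{-h}^h
f_j(x)f_k(y)\theta_T(x+y)\,dx\,dy.
\label{eqn:square}
\end{equation}
If the square $[-h,h]^2$ is replaced by $\R^2$, the right side becomes
$$
-(f_j*f_k*\theta_T)(0)
=-(g_{\eps}*g_{\eps}*\theta_{1-2\eps})^{(2j+2k-2)}(0)
=-\theta_1^{(2j+2k-2)}(0),
$$
whatever the value of $\eps$.

It remains to bound the integral outside the square.
By scaling, $|f_j(x)| \leq C_j\eps^{-j}e^{-x^2/(4\eps)}$ with
$C_j$ independent of $\eps$, and $\theta_T$ is bounded uniformly for
$1/2 \leq T \leq 1$.
For $\eps \leq 1/4$ the error is thus at most a constant times
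$$
\eps^{-j-k}\iint_{x^2+y^2>h^2}e^{-(x^2+y^2)/(4\eps)}dx\,dy
=4\pi\eps^{1-j-k}e^{-h^2/(4\eps)},
$$
which tends to $0$ as $\eps \to 0$. \hfill $\Box$
\vskip 0.3cm

The two lemmas give the formula stated in the Introduction.

\vskip 0.3cm
\noindent{\bf Theorem 3} (Kobayashi, Izumi and Katori \cite{KIK08b}). \,
For every $N \geq 1$ and $h>0$, Eq.(\ref{eqn:main}) holds.
Equivalently,
\begin{equation}
\P(H^{(N)}_N<h)=a_N\det\Big[-\theta_1^{(2j+2k-2)}(0)\Big].
\label{eqn:theta}
\end{equation}

\noindent{\it Proof.} \quad
As $\eps \downarrow 0$, the event in (\ref{eqn:lemma1}) decreases to
$\{H^{(N)}_N \leq h\}$.
By Lemma 2, its probability is the right side of (\ref{eqn:theta}).
This is continuous in $h>0$, so it also equals $\P(H^{(N)}_N<h)$.
By (\ref{eqn:Hermite}) with the argument $x/\sqrt{2}$,
$$
\theta_1^{(2\ell)}(0)=\frac{1}{2^{\ell}\sqrt{2\pi}}
\sum_{n=-\infty}^{\infty}H_{2\ell}(\sqrt{2}nh)e^{-2n^2h^2}.
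$$
Set $\ell=j+k-1$, and take the factor $-2^{-j}/\sqrt{2\pi}$ out of the
$j$-th row and $2^{-(k-1)}$ out of the $k$-th column of
(\ref{eqn:theta}).
The product of these factors is $(-1)^N2^{-N^2}(2\pi)^{-N/2}$,
and (\ref{eqn:main}) follows. \hfill $\Box$
\vskip 0.3cm

For $N=1$ we have $H_2(\sqrt{2}nh)=8n^2h^2-2$, and
(\ref{eqn:N1}) is recovered.

\subsection{Relation to the other expressions}

The two expressions which precede (\ref{eqn:main}) in \cite{KIK08b}
(Lemma 1 and Proposition 2 there) are now consequences of it.

\vskip 0.3cm
\noindent{\bf Corollary 4.} \,
For $N \geq 1$ and $h>0$, with $c_N=\pi^{2N^2}a_N$,
\begin{eqnarray}
\P(H^{(N)}_N<h)
&=&c_Nh^{-N(2N+1)}\det\left[\sum_{n=1}^{\infty}
n^{2(j+k-1)}e^{-\pi^2n^2/(2h^2)}\right]
\nonumber\\
&=&c_Nh^{-N(2N+1)}\sum_{1 \leq n_1<\cdots<n_N}
\Delta_N(\n)^2e^{-\pi^2|\n|^2/(2h^2)}.
\nonumber
\end{eqnarray}

\noindent{\it Proof.} \quad
The $n$-th Fourier coefficient of $\theta_1$ is
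$(2h)^{-1}\int_{\R}g_1(x)e^{-i\pi nx/h}dx
=(2h)^{-1}e^{-\pi^2n^2/(2h^2)}$.
Differentiating the Fourier series gives
$$
-\theta_1^{(2j+2k-2)}(0)=\frac{(-1)^{j+k}}{h}
\left(\frac{\pi}{h}\right)^{2(j+k-1)}
\sum_{n=1}^{\infty}n^{2(j+k-1)}e^{-\pi^2n^2/(2h^2)}.
$$
Substitution in (\ref{eqn:theta}) yields the first equality.
The second is (\ref{eqn:Andreief}) with $\phi_j(x)=\psi_j(x)=x^{2j-1}$
and with $\mu$ giving mass $e^{-\pi^2n^2/(2h^2)}$ to each
positive integer $n$. \hfill $\Box$

\vskip 0.3cm
\noindent{\bf Remark 1.} \,
The starting point of \cite{KIK08b} is the relation
\begin{equation}
\P(H^{(N)}_N<h)=\lim_{|\x|,|\y| \to 0}
\frac{\det[\theta_1(y_j-x_k)-\theta_1(y_j+x_k)]}
{\det[p_{\rm abs}(1,y_j|x_k)]},
\quad \x,\y \in \W_N^{\rm C}.
\label{eqn:ratio}
\end{equation}
It involves a passage to the limit for an event depending on the
whole path, which convergence of the transition densities alone
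does not justify.
We have not used it, and it can be deduced from Theorem 3.
If $K(x,y)$ is entire and odd in each variable,
divided differences in $x^2$ and $y^2$ give
(compare Sec.3.2 of \cite{TW07})
$$
\lim_{|\x|,|\y| \to 0}
\frac{\det[K(x_j,y_k)]}{\Delta_N(\x)\Delta_N(\y)}
=\det\left[\frac{\partial_x^{2j-1}\partial_y^{2k-1}K(0,0)}
{(2j-1)!\,(2k-1)!}\right].
$$
For the numerator of (\ref{eqn:ratio}) the derivatives are
$-2\theta_1^{(2j+2k-2)}(0)$.
In the denominator we may drop Gaussian factors tending to $1$ and take
$K(x,y)=\sqrt{2/\pi}\,\sinh(xy)$, for which the derivatives are
$\sqrt{2/\pi}\,(2j-1)!\,\delta_{jk}$.
The quotient is the right side of (\ref{eqn:theta}).
This also gives an independent check of the constant.

\section{Concluding Remarks}

We have derived the maximum distribution of the outermost of $N$
noncolliding Bessel bridges directly from the definition of the process.
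Each feature of (\ref{eqn:main}) can be traced to one step of the proof.
The determinant comes from Andr\'eief's identity, and the sum over $n$
from the reflection of one Brownian path at $\pm h$.
The entries depend only on $j+k$, because the orders $2j-1$ and $2k-1$
of the derivatives at the two ends of the bridge add under convolution.
The Hermite polynomials appear because these are derivatives of a Gaussian.

The reduction in Lemma 1 rests on the fact that the outermost path
is below $h$ exactly when every path is below $h$,
so that the same restriction is imposed on each particle.
An upper bound on an inner path is not a restriction of this kind.
The maxima of the inner paths, which were studied numerically
in \cite{KIK08b}, are therefore not covered by the present argument.

\begin{thebibliography}{99}

\bibitem{Chu76}
K. L. Chung, Ark. Mat. {\bf 14}, 155 (1976).

\bibitem{Ken76}
D. P. Kennedy, J. Appl. Probab. {\bf 13}, 371 (1976).

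\bibitem{Fis84}
M. E. Fisher, J. Stat. Phys. {\bf 34}, 667 (1984).

\bibitem{Ful07}
M. Fulmek, Electron. J. Combin. {\bf 14}, R64 (2007).

\bibitem{KIK08a}
M. Katori, M. Izumi, and N. Kobayashi,
J. Stat. Phys. {\bf 131}, 1067 (2008).

\bibitem{KIK08b}
N. Kobayashi, M. Izumi, and M. Katori,
Phys. Rev. E {\bf 78}, 051102 (2008); arXiv:0808.3635.

\bibitem{FMS11}
P. J. Forrester, S. N. Majumdar, and G. Schehr,
Nucl. Phys. B {\bf 844}, 500 (2011).

\bibitem{Lie12}
K. Liechty, J. Stat. Phys. {\bf 147}, 582 (2012); arXiv:1111.4239.

\bibitem{KM59}
S. Karlin and J. McGregor, Pacific J. Math. {\bf 9}, 1141 (1959).

\bibitem{SMCRF08}
G. Schehr, S. N. Majumdar, A. Comtet, and J. Randon-Furling,
Phys. Rev. Lett. {\bf 101}, 150601 (2008); arXiv:0807.0522.

\bibitem{IK11}
M. Izumi and M. Katori,
RIMS K\^oky\^uroku Bessatsu {\bf B27}, 45 (2011); arXiv:1006.5779.

\bibitem{OCo26}
N. O'Connell, SIGMA {\bf 22}, 069 (2026); arXiv:2601.06893.

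\bibitem{Fei12}
T. Feierl, J. Phys. A {\bf 45}, 095003 (2012); arXiv:0802.2691.

\bibitem{NR17}
G. B. Nguyen and D. Remenik,
Electron. J. Probab. {\bf 22}, 1--40 (2017); arXiv:1611.10294.

\bibitem{TW07}
C. A. Tracy and H. Widom,
Ann. Appl. Probab. {\bf 17}, 953 (2007); arXiv:math/0607321.

\bibitem{BCR15}
A. Borodin, I. Corwin, and D. Remenik,
Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 51}, 28 (2015);
arXiv:1301.7450.

\bibitem{CQR13}
I. Corwin, J. Quastel, and D. Remenik,
Commun. Math. Phys. {\bf 317}, 347 (2013).

\bibitem{And86}
C. Andr\'eief,
M\'em. Soc. Sci. Phys. Nat. Bordeaux (3) {\bf 2}, 1 (1886).

\bibitem{KS91}
I. Karatzas and S. E. Shreve,
{\it Brownian Motion and Stochastic Calculus}, 2nd ed.
(Springer, New York, 1991).

\end{thebibliography}

\end{document}
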